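# Invariance principle and Tracy–Widom law for Roy's largest root under finite variance, and applications

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the null distribution of Roy's largest root in a large-dimensional linear model whose errors may have only two moments. We find an explicit critical leverage $h_*$ for the design. If the observations carrying very large errors have joint leverage below $h_*$, an invariance principle holds, and the largest root follows the Tracy–Widom law around a random centre. Above $h_*$, heavy tails create outliers. We also compute the displacement of the centre. As applications, we obtain a largest root test that is valid under finite variance, and necessary and sufficient tail conditions for the classical test in regression, one-way MANOVA and signal detection.

*MSC2020:* Primary 60B20, 62H15; secondary 60F05.

*Keywords:* Roy's largest root, Fisher matrix, leverage, heavy tails, Tracy–Widom law.

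## 1. Introduction

Consider the $p$-dimensional linear model
$$\mathbf w_i=\mathbf B\mathbf z_i+\boldsymbol\Sigma^{1/2}\mathbf x_i,\qquad i=1,\dots,n,$$
with fixed regressors $\mathbf z_i$ and errors $\mathbf x_i=(x_{i1},\dots,x_{ip})^\top$. Roy's test of a linear hypothesis on $\mathbf B$ compares the hypothesis and residual matrices of sums of squares. Under the null hypothesis, its statistic is the largest of the roots $l_1\ge\dots\ge l_p$ of
$$\det(X^\top P_1X-\lambda X^\top P_2X)=0,\qquad X=p^{-1/2}(x_{ij})\in\mathbb R^{n\times p}.\tag{1.1}$$
Here $P_1,P_2$ are the orthogonal projections onto the hypothesis and residual spaces, and $P_1P_2=0$. Coordinate projections give the two-sample Fisher matrix. We ask for which designs and error laws the Gaussian theory of $l_1$ remains correct. The answer involves the tail conditions
$$t^q\,\mathrm P(|x|>t)\to0\quad\text{as }t\to\infty.\tag{$\mathrm T_q$}$$

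For one sample, the role of the tails is well understood. Condition $(\mathrm T_4)$ is necessary and sufficient for the Tracy–Widom law of the largest eigenvalue [5, 16]. The smallest eigenvalue of a covariance matrix converges under finite variance [22]. For symmetric laws with power tails, Bao, Lee and Xu [4] showed that its centre moves at tail index $10/3$ and that its fluctuations become Gaussian below $8/3$. The exponents $2+2/k$ govern outliers of sample correlation matrices [18].

Less is known about (1.1). Johnstone [14] proved the Tracy–Widom law for Gaussian errors, and Han, Pan and Zhang [9] extended it to Fisher matrices with light tails. The closest result to ours is that of Han, Pan and Yang [8], which allows arbitrary projections but requires all moments to be finite. Jiang, Hou, Bai and Li [13] gave an invariance principle for spiked Fisher matrices with $(\mathrm T_4)$ imposed on both samples, and applied it to Roy's test with Gaussian errors. For a single response, leverage and balance are known to control robustness to non-normality [2, 12, 24].

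We show that the moments needed by Roy's root depend on the design.

- (a) Below an explicit critical leverage, finite variance suffices for the Tracy–Widom law around a random centre (Theorem 3.1). No symmetry or regularity of the tails is assumed.
- (b) The critical leverage cannot be raised (Proposition 2.1).
- (c) The centre has an explicit expansion (Theorem 3.2). It yields necessary and sufficient conditions for the classical test, with exponents $4$, $10/3$ or $3$ according to the design.

The proof uses several known ideas: Green function comparison [7], conditioning on the large entries [1, 4], a random spectral edge [11], and the conditional reduction of a Fisher matrix to a covariance matrix [9, 17]. Two further ingredients let us reach finite variance. The comparison keeps the large entries and carries the random edge along, using only a weak local law. The resulting Gaussian model is then solved by showing that the edge equations survive conditioning on part of the noise.

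Section 2 gives the phase transition and the invariance principle. Section 3 derives the limit theorems, and Section 4 presents the applications. Technical proofs are collected in Section 5.

## 2. Invariance principle for the largest roots

### 2.1. Phase transition in the leverage

Let $n_1,n_2$ be the ranks of $P_1,P_2$. Put $P=P_1+P_2$, $N=n_1+n_2$, $a=n_1/p$, $b=n_2/p$ and $\tau=p^{-1}\operatorname{tr}$. Define acute angles by $\sin^2\phi=p/N$ and $\sin^2\psi=n_1/N$. The Gaussian centre and scale [14] are
$$\mu_n=\tan^2(\phi+\psi),\qquad \sigma_n=\mu_n\Big\{\frac{16}{N^2\sin2\phi\,\sin2\psi\,\sin^2(2\phi+2\psi)}\Big\}^{1/3}.$$
The *leverage* of a set $I$ of observations and the *critical leverage* are
$$h(I)=\sup_{\operatorname{supp}\mathbf y\subset I}\frac{|P_1\mathbf y|^2}{|P\mathbf y|^2},\qquad h_*=\frac{n_1}{N}+\frac{\sqrt{n_1n_2}}{N}\sqrt{\frac p{N-p}},$$
with $0/0=0$. We also use
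$$\alpha=\frac{\sin\phi\cos(\phi+\psi)}{\sin\psi},\quad \beta=\frac{\sin\phi\sin(\phi+\psi)}{\cos\psi},\quad A=\beta P_2-\alpha P_1=(\alpha+\beta)(h_*P-P_1).$$
For $p<n_2$, direct calculation gives $\alpha>0$, $0<\beta<1$ and
$$\tau A=\tau A^2=1,\qquad \mu_n=\frac{\beta(1+\alpha)}{\alpha(1-\beta)},\qquad b\beta(1-\beta)=a\alpha(1+\alpha).\tag{2.1}$$

**Assumption 1.** The ratios $a$, $b$ and $n/p$ have finite limits, with $\lim a>0$ and $\lim b>1$. The sample size grows along a sequence with bounded consecutive ratios.

**Assumption 2.** The $x_{ij}$ are real and independent, with mean 0 and variance 1. The entries of each row have a common law, taken from a fixed finite family.

**Assumption 3.** For some $c>0$, one of the following holds.

- (a) For every $\varepsilon>0$, $\mathrm P(h(I_\varepsilon)\le h_*-c)\to1$. Here $I_\varepsilon$ consists of the rows with $\max_j|x_{ij}|>\varepsilon\sqrt p$ and the rows whose law has no finite moment of order above two.
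- (b) All rows have the same law. For some $\varepsilon>0$, a uniformly random set $I$ of $\lceil\varepsilon n\rceil$ rows satisfies $\mathrm P(h(I)\le h_*-c)\to1$.

The leverage condition in (b) concerns the design alone. It holds if $\min_iA_{ii}\ge c$ and the off-diagonal entries of $P_1,P_2$ are $O(\log^{-2}n)$. Indeed, random principal submatrices of small density of the off-diagonal part of $A$ then have small norm [23].

Under Assumptions 1–2, a column of $X$ lies in a given subspace of codimension $n_2-p$ with exponentially small probability. So $X^\top P_2X$ is invertible with probability tending to one.

The next proposition shows that leverage above $h_*$ turns large errors into outliers.

**Proposition 2.1.** *Let Assumptions 1–2 hold and fix $k\ge1$. Suppose that there are at least $cn$ disjoint sets of $k$ rows, all with the law of $x$, each supporting a unit vector $\mathbf y$ with $\mathbf y^\top A\mathbf y\le-c$. If $x$ violates $(\mathrm T_{2+2/k})$, then $\limsup\mathrm P(l_1>\mu_n+c')>0$ for some $c'>0$.*

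Throughout, "w.o.p." means with probability $1-O(p^{-D})$ for every $D$.

### 2.2. Invariance principle theorem

We compare $X$ with a matrix that has the same large entries and is otherwise almost Gaussian. Fix a small $\omega>0$ and then a large $K$. For each entry $x$, take an independent two-point variable $\zeta$ and an independent standard normal $g$. Set
$$r=x\,1_{\{|x|>K\}}+\zeta\,1_{\{|x|\le K\}},\qquad x'=r+\sqrt{1-\omega}\,g.$$
We give $\zeta$ the first and third moments of $x$ conditioned on $|x|\le K$, and choose its variance so that $\mathrm Er^2=\omega$. This is possible for large $K$, because a two-point law can have any mean, positive variance and third moment. Then $\mathrm Er=0$, and
$$\mathrm E\big[\mathrm E\{Q(x')-Q(x)\mid x\}\big]=0\quad\text{for every cubic polynomial }Q.\tag{2.2}$$
The inner expectation grows at most linearly in $x$, so no third moment of $x$ is needed.

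Let $X'=p^{-1/2}(x'_{ij})$ and $R=p^{-1/2}(r_{ij})$. Define $\tilde R$ like $R$, with the same $x_{ij}$ and independent copies of the $\zeta_{ij}$.

For an $n\times p$ matrix $Y$, consider the symmetric operator
$$H_Y(\lambda)=\begin{pmatrix}P_1-\lambda^{-1}P_2&PY\\ Y^\top P&0\end{pmatrix}\quad\text{on }\operatorname{ran}P\oplus\mathbb R^p.$$
Its resolvents are extended by zero to $\mathbb R^{n+p}$. Let $\mathcal N_Y(\lambda,e)$ be the number of its eigenvalues below $e$, minus $n_2$. By the Schur complement formula, $\mathcal N_X(\lambda,0)=\#\{k:l_k>\lambda\}$.

For $w=(u,v)$ and $\theta=(w,\lambda)$, write $[w]=\operatorname{diag}(uI,vI)$ and
$$M_Y(\theta)=(H_Y(\lambda)-[w])^{-1},\qquad m_Y=\mathbf t(M_Y),\qquad \mathbf t(Z)=(\tau Z_{22},\tau Z_{11}),$$
where $Z_{11},Z_{22}$ are the diagonal blocks. With the pairing $\langle d,w\rangle=d_1w_2+d_2w_1$, we have $\langle d,\mathbf t(Z)\rangle=\tau([d]Z)$.

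A *fold* of a map $m$ at variance $t$ is a real solution $\theta$ of
$$w=t\,m(\theta),\qquad\det(I-t\,\partial_wm(\theta))=0.\tag{2.3}$$
If $d$ is a null vector of the last matrix, the *scale* of the fold is
$$p^{-2/3}\,\frac{\{\frac12\langle d,\partial_w^2m[d,d]\rangle\}^{1/3}}{-\langle d,\partial_\lambda m\rangle}.\tag{2.4}$$

For $Y=0$ we have $m_0(\theta)=\big(-\frac1v,\ \frac a{1-u}-\frac{b\lambda}{1+\lambda u}\big)$. Put $u_0=\alpha/(1+\alpha)$. By (2.1), the point $\theta_0=(u_0,-1/u_0,\mu_n)$ is a fold of $m_0$ at variance 1, with null vector $d_0=(u_0,1/u_0)$. There $M_0=\operatorname{diag}(-A/u_0,u_0I)$, and
$$\tfrac12\langle d_0,\partial_w^2m_0[d_0,d_0]\rangle=(\alpha+\beta)b\beta(1-\beta),\qquad -\langle d_0,\partial_\lambda m_0\rangle=\frac{b\beta(1-\beta)}{\mu_n}.\tag{2.5}$$
Substitution shows that its scale is $\sigma_n$. Both quantities in (2.5) stay away from zero, so the Jacobian of (2.3) at $\theta_0$ has a bounded inverse.

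To perturb this fold, define
$$\kappa(T)=\min_{\mathbf v\ne0}\frac{|\mathbf v|^2+\mathbf v^\top T^\top AT\mathbf v}{|\mathbf v|^2+|PT\mathbf v|^2},\qquad\nu(T)=\frac1p\sum_{i,j}\min(1,T_{ij}^2).$$

**Lemma 2.1.** *(i) Given $\kappa_0>0$, there is a complex polydisc $\mathbb D$ of fixed radius about $\theta_0$ on which $\|M_T\|\le C$ and $|m_T-m_0|\le C\sqrt{\nu(T)}$ whenever $\kappa(T)\ge\kappa_0$.*

*(ii) Under Assumptions 1–3 there are $\kappa_0,C_1>0$ such that, for every small $\omega$, $\mathrm P(\kappa(R)\ge4\kappa_0)\to1$ and $\nu(R)\le C_1\omega$ w.o.p.*

Call $T$ *admissible* if $\kappa(T)\ge\kappa_0$ and $\nu(T)\le C_1\omega$. For such $T$ and small $\omega$, the implicit function theorem gives a unique fold of $m_T$ at variance $1-\omega$ near $\theta_0$. It is a Lipschitz function of $m_T$ in the $C^1$ norm on the real points of $\frac12\mathbb D$. Denote its $\lambda$-coordinate by $L(T)$ and its scale by $\sigma(T)$. For other $T$, put $L(T)=\mu_n$ and $\sigma(T)=\sigma_n$. The random centre is
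$$L_n=L(\tilde R).$$
It depends on $X$ only through the entries with $|x_{ij}|>K$.

**Lemma 2.2.** *Under Assumptions 1–3, $L_n-L(R)=o_P(p^{-2/3})$, $L_n-\mu_n=o_P(1)$ and $\sigma(R)/\sigma_n=1+o_P(1)$.*

**Theorem 2.1 (Invariance principle).** *Let Assumptions 1–3 hold. Fix $k\ge1$ and $s\in\mathbb R$, and put $\lambda=L_n+s\sigma_n$ and $e_n=p^{-7/10}$. Then*
$$\mathrm P\big(\mathcal N_{X'}(\lambda,2e_n)<k\big)-o(1)\le\mathrm P(l_k\le\lambda)\le\mathrm P\big(\mathcal N_{X'}(\lambda,-2e_n)<k\big)+o(1).$$

The proof is in Section 5.3. Since $e_n=o(\sigma_n)$, the theorem allows us to replace $X$ by $X'$.

## 3. Tracy–Widom law for the largest roots

Let $F^{(k)}$ be the limiting distribution function of the $k$th largest GOE eigenvalue in the standard edge scaling. Thus $F^{(1)}=F_1$ is the Tracy–Widom law. The letter $W$ denotes a matrix of independent $\mathcal N(0,1/p)$ entries.

**Proposition 3.1.** *Let Assumption 1 hold, let $T$ be deterministic and admissible, and put $Y=T+\sqrt{1-\omega}\,W$. If $(\lambda-L(T))/\sigma(T)\to s$ and $e=o(p^{-2/3})$, then $\mathrm P(\mathcal N_Y(\lambda,e)<k)\to F^{(k)}(s)$.*

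This is proved in Section 5.4. Together with the invariance principle it gives the main result.

**Theorem 3.1.** *Under Assumptions 1–3, $L_n-\mu_n\to0$ in probability, and for every fixed $k$ and $s$,*
$$\mathrm P\Big(\frac{l_k-L_n}{\sigma_n}\le s\Big)\to F^{(k)}(s).$$

*Proof.* Condition on $(R,\tilde R)$. Then $X'=R+\sqrt{1-\omega}\,W$, and $\lambda=L_n+s\sigma_n$ is fixed. By Lemmas 2.1 and 2.2, $R$ is admissible with probability tending to one, and $(\lambda-L(R))/\sigma(R)\to s$ in probability. By Proposition 3.1, both bounds in Theorem 2.1 tend to $F^{(k)}(s)$. ∎

We next locate the centre. Let $\mathcal H$ be the set of rows whose law has $\mathrm E|x|^{7/2}=\infty$. With maxima taken over the finite family of laws, set
$$\rho=\max\mathrm E\min(x^2,x^4/p),\qquad\bar\rho=\max\mathrm E\min(x^2,|x|^3/\sqrt p),\qquad\epsilon_n=\rho\bar\rho+\sqrt{\rho/p}+p^{-3/4}.$$
We have $\rho\le\bar\rho\le\sqrt\rho\to0$, and hence $\epsilon_n\le C(\rho^{3/2}+p^{-3/4})$.

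**Theorem 3.2.** *Let Assumptions 1–3 hold, let $A_{ii}\ge c>0$ for $i\in\mathcal H$, and take $\omega$ small enough. Then, for every $\varepsilon>0$,*
$$\frac{L_n}{\mu_n}=1+\Delta_n+O_P(\epsilon_n^{1-\varepsilon}),\qquad \Delta_n=\sum_{i\in\mathcal H}\Big\{\frac{(P_2)_{ii}}{n_2}-\frac{(P_1)_{ii}}{n_1}\Big\}\,\mathrm E\frac{A_{ii}x_{i1}^4}{p+A_{ii}x_{i1}^2}.$$
*If every law has a finite moment of order above $8/3$, the remainder is $o_P(\sigma_n)$. Theorem 3.1 then holds with the deterministic centre $\mu_n(1+\Delta_n)$.*

The proof is in Section 5.5.

## 4. Applications

We say that the *classical calibration is valid* if $(l_1-\mu_n)/\sigma_n$ converges weakly to $F_1$.

### 4.1. Linear regression model

The centre $L_n$ is not observable. It is common to all leading roots, however, so a difference of roots removes it, as in Onatski's test [19].

**Corollary 4.1.** *Under Assumptions 1–3, for every $s$,*
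$$\lim_{k\to\infty}\limsup_{n\to\infty}\Big|\mathrm P\Big(\frac{l_1-l_k}{\sigma_n}-\Big(\frac{3\pi k}2\Big)^{2/3}\le s\Big)-F_1(s)\Big|=0.$$

*Proof.* A variable with law $F^{(k)}$ equals $-(3\pi k/2)^{2/3}+o_P(1)$ as $k\to\infty$, by the central limit theorem for intermediate GOE eigenvalues [20]. Apply Theorem 3.1 to $l_1$ and to $l_k$. ∎

This statistic requires no knowledge of $\boldsymbol\Sigma$ or of the error law. Under Assumption 3(b), it is asymptotically pivotal for every law with finite variance.

For the classical test, suppose that all errors have the law of $x$ and that $P_{ii}$ does not depend on $i$. This is the case when all coefficients except an intercept are tested. Put $h_i=h(\{i\})$ and $V_n=n^{-1}\sum_i(h_i-n_1/N)^2$.

**Corollary 4.2.** *In this setting, let Assumptions 1–3 hold, let $\max_ih_i\le h_*-c$, and let $\mathrm E|x|^{2+\delta}<\infty$ for some $\delta>0$.*

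*(i) If $\liminf V_n>0$, the classical calibration is valid if and only if $(\mathrm T_{10/3})$ holds.*

*(ii) If $V_n=0$, it is valid whenever $\delta>2/3$.*

*Proof.* The weights in $\Delta_n$ are proportional to $n_1/N-h_i$ and sum to zero, while $A_{ii}$ is proportional to $h_*-h_i$. On compact subsets of $(0,\infty)$, the derivative of $y\mapsto\mathrm E\{yx^4/(p+yx^2)\}$ is comparable to $\rho^\circ=\mathrm E\min(p,x^4/p)$. Hence $\Delta_n\asymp V_n\rho^\circ$ when $\mathcal H\neq\emptyset$. If $\mathcal H=\emptyset$, then $\Delta_n=0$ and $(\mathrm T_{10/3})$ holds. Theorem 3.2 now gives (ii) and the sufficiency in (i).

Suppose that the calibration is valid in case (i). Then $L_n-\mu_n=O_P(p^{-2/3})$, so Theorem 3.2 with $\varepsilon=1/9$ gives
$$p\,\mathrm P(|x|>\sqrt p)\le\rho^\circ\le C(\rho^{4/3}+p^{-2/3}).$$
By integrating the tail, a bound $\rho=O(p^{-\gamma})$ therefore improves to $\rho=O(p^{-\min(4\gamma/3,\,2/3)})$. The moment assumption starts this iteration, which ends with $\rho=O(p^{-2/3})$. The remainder in Theorem 3.2 is then $o_P(\sigma_n)$. Validity forces $\rho^\circ=o(p^{-2/3})$, which is $(\mathrm T_{10/3})$. ∎

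### 4.2. One-way MANOVA

Consider the test of equal means in many groups, with i.i.d. errors of mean 0 and variance 1. The group sizes belong to a fixed finite set, and each size occurs in a positive limiting proportion of the groups. Let $r_0$ be the smallest size. Suppose that Assumption 1 holds and that $\lim r_0h_*$ is not an integer. Put $k_*=\lfloor\lim r_0h_*\rfloor+1$.

**Corollary 4.3.** *(i) $l_1-\mu_n\to0$ in probability if and only if $(\mathrm T_{2+2/k_*})$ holds. In that case the conclusions of Theorem 3.1 and Corollary 4.1 hold.*

*(ii) For unequal group sizes, the classical calibration is valid if and only if $(\mathrm T_q)$ holds, where $q=4$ if $k_*=1$ and $q=10/3$ otherwise.*

*(iii) For equal group sizes, $k_*\ge2$. If $k_*=2$, the classical calibration is valid if and only if $(\mathrm T_3)$ holds. If $k_*\ge3$, a finite moment of order above $8/3$ suffices.*

*Proof.* Under $(\mathrm T_{2+2/k_*})$, each row lies in $I_\varepsilon$ with probability $o(p^{-1/k_*})$. With probability tending to one, $|I_\varepsilon|=o(n)$ and no group contains $k_*$ rows of $I_\varepsilon$. Then $h(I_\varepsilon)\le(k_*-1)/r_0+o(1)$, which gives Assumption 3(a).

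Conversely, $k_*\le r_0$ because $\lim h_*<1$. The normalized indicator $\mathbf y$ of $k_*$ rows in a smallest group has $\mathbf y^\top A\mathbf y=(\alpha+\beta)(h_*-k_*/r_0)+o(1)\le-c$. So Proposition 2.1 applies, and (i) follows.

If $k_*=1$, then $(\mathrm T_4)$ gives $\mathcal H=\emptyset$, and Theorem 3.2 applies. If $k_*\ge2$, use Corollary 4.2. For equal sizes, $\lim h_*>\lim n_1/N=1/r_0$, so $k_*\ge2$. ∎

For example, with two replicates in every group the exact condition is $(\mathrm T_3)$. We do not prove that $8/3$ is optimal when $k_*\ge3$, and we do not treat leverage exactly equal to $h_*$.

### 4.3. Signal detection

In the detection problem of [9, 13], $n_1$ observations are compared with $n_2$ noise-only observations through their Fisher matrix. Without a signal this is (1.1) with coordinate projections. Let the standardized entries of the two samples have the laws of $x$ and $y$, respectively.

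**Corollary 4.4.** *Let Assumptions 1–2 hold. The Tracy–Widom law holds around a centre $\mu_n+o_P(1)$ if and only if $x$ satisfies $(\mathrm T_4)$. The classical calibration is valid if and only if, in addition, $y$ satisfies $(\mathrm T_{10/3})$.*

*Proof.* In the first sample $A_{ii}=-\alpha$, so $(\mathrm T_4)$ is necessary by Proposition 2.1. Under $(\mathrm T_4)$, the set $I_\varepsilon$ lies in the second sample with probability tending to one, and then $h(I_\varepsilon)=0$. Theorems 3.1 and 3.2 apply, and
$$L_n/\mu_n-1=(1+o_P(1))\,\mathrm E\frac{\beta y^4}{p+\beta y^2}+o_P(p^{-2/3}).$$
The expectation is $o(p^{-2/3})$ exactly when $y$ satisfies $(\mathrm T_{10/3})$. ∎

## 5. Technical proofs

We use the following published results. In (F3) and (F4), $H=\mathrm EH+\mathcal W$ is real symmetric of order comparable to $p$. Its entries are independent up to symmetry, and all moments of $\sqrt p\,\mathcal W_{kl}$ are bounded. Its Dyson equation $M^{-1}=\mathrm EH-z-\mathrm E[\mathcal WM\mathcal W]$ has a unique solution $M(z)$ with $\operatorname{Im}M\succ0$ for $\operatorname{Im}z>0$. We write $G=(H-z)^{-1}$ and $G_{\mathbf{xy}}=\mathbf x^*G\mathbf y$.

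**(F1)** [3, Corollary 3.12 and Remark 3.13] An $n\times p$ matrix with independent centred entries, of variance at most $\omega/p$ and bounded by $p^{-c}$, has norm at most $C\sqrt\omega$ w.o.p.

**(F2)** [21, Theorem 1.1] Fix a small $\varepsilon>0$. With probability tending to one, an $n\times n$ matrix of i.i.d. entries with mean 0 and variance 1 has norm at most $C_\varepsilon\sqrt n$ after deletion of $\lceil\varepsilon n\rceil$ suitable rows. The constant does not depend on the law.

**(F3)** [10, Theorem 1.5 and Proposition 3.1] Let $\mathrm EH$ be arbitrary, $z$ bounded and $\operatorname{Im}z\ge p^{-4/5}$. Let $\mathcal S[G]$ be diagonal with entries $\sum_l(\mathrm E\mathcal W_{kl}^2)G_{ll}$. There is $c_0>0$ with the following property. If $\|M(z)\|\le C$ and $|G_{\mathbf{xy}}|\le p^{c_0}$ w.o.p. for all deterministic unit vectors, then $|(\mathcal WG+\mathcal S[G]G)_{\mathbf{xy}}|\le p^{-c_0}$ w.o.p. for all such vectors.

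**(F4)** [6, Theorem 2.1 and Corollary 2.3] Let $\|\mathrm EH\|\le C$, and suppose that $M(z)$ extends analytically to a fixed disc about 0 and is real for real $z$. Then w.o.p. $\|H^{-1}\|\le C$, and $|\tau(B(H^{-1}-M(0)))|\le p^{-9/10}\|B\|$ for each deterministic $B$.

**(F5)** [15, Theorem 2.4 and Remarks 2.5–2.6] Let $W$ be square of order $q\asymp p$, and let $cI\preceq B\preceq CI$. Suppose that $\Phi(y)=q/(py)+\tau(B-y)^{-1}$ attains its minimum over $(0,\lambda_{\min}(B))$ at $y_*\le\lambda_{\min}(B)-c$. Centre the $k$th largest eigenvalue of $WB^{-1}W^\top$ at $\Phi(y_*)$ and divide by $p^{-2/3}(\Phi''(y_*)/2)^{1/3}$. The result has limiting law $F^{(k)}$.

### 5.1. Proof of Lemma 2.1

(i) The Schur complement of the first block of $H_T(\lambda)-[w]$ is
$$Q=-v-T^\top\Big(\frac{P_1}{1-u}-\frac{\lambda P_2}{1+\lambda u}\Big)T.$$
At $\theta_0$ it equals $u_0^{-1}(I+T^\top AT)$. Put $\Gamma=(I+T^\top PT)^{-1/2}$, so that $\|PT\Gamma\|\le1$. Then $\Gamma Q\Gamma$ is bounded, Lipschitz in $\theta$, and at least $\kappa_0I$ at $\theta_0$. On a fixed polydisc it therefore has a bounded inverse, and it is positive at real points. Block inversion gives
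$$\|\operatorname{diag}(I,\Gamma^{-1})\,M_T\,\operatorname{diag}(I,\Gamma^{-1})\|\le C.\tag{5.1}$$

Split the entries of $T$ at absolute value 1. The large part has rank at most $p\nu(T)$, and the small part has squared Hilbert–Schmidt norm at most $p\nu(T)$. Insert both parts in the resolvent identity for $M_T-M_0$. The small part contributes $O(p\sqrt{\nu(T)})$ in trace norm. The large part contributes a matrix of rank at most $2p\nu(T)$, whose Hilbert–Schmidt norm is $O(\sqrt p)$ by subtraction. Thus $|m_T-m_0|\le C\sqrt{\nu(T)}$. This argument applies wherever both resolvents are bounded.

(ii) The bound on $\nu(R)$ is Bernstein's inequality. The function $\kappa$ is Lipschitz in operator norm. If $T$ is supported on rows $I$ with $h(I)\le h_*-c$, then $\kappa(T)\ge\min(1,(\alpha+\beta)c)$. It thus suffices to write $R$ as such a matrix plus one of norm at most $C\sqrt\omega$.

Under Assumption 3(b), use (F2) and choose $I$ uniformly among the suitable sets. By exchangeability of the rows, $I$ is uniformly distributed.

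Under Assumption 3(a), only the rows with a finite moment of some order $2+\delta$ need attention. Take $\delta'>0$ small. The entries of size at most $p^{-\delta'}$ form a matrix whose mean has norm $O(p^{1/2-(1/2-\delta')(1+\delta)})=o(1)$. Its centred part is controlled by (F1).

An entry exceeds $p^{-\delta'}$ with probability at most $p^{-1-\delta/4}$. With probability tending to one, each row and column therefore has at most a fixed number $k_0(\delta)$ of such entries. Those of size at most $\varepsilon$ form a matrix of norm at most $k_0\varepsilon$. The remaining entries lie in $I_\varepsilon$. Take $\varepsilon=\sqrt\omega$. ∎

### 5.2. A weak local law

**Lemma 5.1.** *Given $\kappa_0,\varepsilon>0$, there is $\delta>0$, locally uniform in the dimension ratios, with the following property. Let $Y$ have independent entries with variances $s_{ij}/p\le2/p$, and let all centred moments of $\sqrt p\,Y_{ij}$ be bounded. Suppose that $T=\mathrm EY$ satisfies $\kappa(T)\ge\kappa_0$ and $\nu(T)\le\delta$, and that $p^{-1}\sum(s_{ij}-1)^2\le\delta$ along every row and column. Then, for deterministic unit vectors $\mathbf x,\mathbf y$, w.o.p.*
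$$\big|\{(H_Y(\lambda)-z)^{-1}-M_T(\theta_0)\}_{\mathbf{xy}}\big|\le\varepsilon$$
*simultaneously for $|\lambda-\mu_n|\le\delta$, $|z|\le\delta$ and $\operatorname{Im}z\ge p^{-4/5}$.*

*Proof.* To apply (F3) on $\mathbb R^{n+p}$, replace $PY$ by $Y$ and add $\Omega(I-P)$ to the first block. Since (F3) does not restrict the expectation, $\Omega$ can be taken so large that this changes all resolvents negligibly.

*The reference solution.* For $\eta>0$ consider
$$w=m_0(w+(\mathrm i\eta,\mathrm i\eta),\mu_n),\qquad\operatorname{Im}w\ge0.\tag{5.2}$$
Eliminating $v$ gives a holomorphic map of the upper half-plane into a compact subset of itself. So (5.2) has a unique solution $w(\eta)$, which is continuous in $\eta$.

By (2.5), near $u_0$ the equation takes the form $c(u-u_0)^2(1+o(1))=\mathrm i\eta$ with real $c\ne0$. One of its two roots lies in the upper half-plane. Hence $w(\eta)\to w(0):=(u_0,-1/u_0)$, which is an isolated solution at $\eta=0$.

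Fix a small $\delta_1$ and a large $\eta_1$. Compactness gives the following stability property, uniformly in $\eta\in[0,\eta_1]$. A point with $\operatorname{Im}w\ge0$ and $|w-w(\eta)|\le\delta_1$ that solves (5.2) with sufficiently small error satisfies $|w-w(\eta)|\le\delta_1/2$.

*A self-improving bound.* Fix $\lambda$ and $z=e+\mathrm i\eta$ with $|e|\le\delta$. Put $\mathsf M(w)=(H_T(\lambda)-z-[w])^{-1}$. For $\operatorname{Im}w\ge0$ and $|w-w(\eta)|\le\delta_1$ we have $\|\mathsf M(w)\|\le C_0$, with $C_0$ independent of $\delta_1$ and $\eta_1$. This follows from Lemma 2.1 for small $\eta$ and from the bound $1/\eta$ otherwise. With $\mathcal D=\mathcal WG+\mathcal S[G]G$,
$$G=\mathsf M(w)-\mathsf M(w)\mathcal D+\mathsf M(w)\Big([\mathbf t(G)-w]+\frac1p\sum_kG_{kk}E_k\Big)G.\tag{5.3}$$
Here the $E_k$ are deterministic diagonal matrices formed from the numbers $s_{ij}-1$. By Cauchy–Schwarz, $p^{-1}\sum_k|E_k\mathbf x|\le C\sqrt\delta\,|\mathbf x|$.

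Suppose that the conclusion of (F3) holds at $z$. Let $\Xi$ be the event that $|\mathbf t(G)-w(\eta)|\le\delta_1$ and $\max_k|G_{kk}|\le4C_0$. Taking $w=w(\eta)$ in (5.3), we get, w.o.p. on $\Xi$,
$$|G_{\mathbf{xy}}|\le C_0+o(1)+\sum_k\pi_k|G_{\mathbf x_k\mathbf y}|.$$
The unit vectors $\mathbf x_k$ and the weights $\pi_k\ge0$ are deterministic, and $\sum\pi_k\le C(\delta_1+\sqrt\delta)\le1/4$. Hence $S=\sup_{\mathbf x,\mathbf y}\mathrm E\,1_\Xi(|G_{\mathbf{xy}}|-2C_0)_+$ satisfies $S\le S/4+O(p^{-D})$ for every $D$. So $|G_{\mathbf{xy}}|\le3C_0$ w.o.p. on $\Xi$.

Now use (5.3) for all $w$ in a finite $\delta$-net, and select a point close to $\mathbf t(G)$. This gives
$$|\{G-\mathsf M(\mathbf t(G))\}_{\mathbf{xy}}|\le C\sqrt\delta.\tag{5.4}$$
Take block traces and compare $m_T$ with $m_0$ as in Section 5.1. Then $\mathbf t(G)$ solves (5.2) with error $O(\sqrt\delta)$. For small $\delta$, the event $\Xi$ therefore implies w.o.p. its own bounds with $\delta_1/2$ and $3C_0$ in place of $\delta_1$ and $4C_0$.

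*Continuity.* The same argument in operator norm applies to the Dyson solution $M(z)$. There $\mathcal D$ is replaced by the off-diagonal part of the covariance term, of norm $O(p^{-1/2}\|M\|^2)$. Continuity from $\eta=\eta_1$ gives $\|M(z)\|\le4C_0$.

For $G$, the event $\Xi$ holds at $\eta=\eta_1$ when $\eta_1$ is large. The function $\eta\operatorname{Im}G_{\mathbf{xx}}$ increases with $\eta$, and $|\partial_\eta G_{\mathbf{xy}}|\le\eta^{-1}(\operatorname{Im}G_{\mathbf{xx}}\operatorname{Im}G_{\mathbf{yy}})^{1/2}$. So a constant bound at $\eta$ supplies the hypothesis of (F3) on $[p^{-c_0/2}\eta,\eta]$. The improved bounds on a fine grid then propagate $\Xi$ through this interval. Finitely many such steps reach $\eta=p^{-4/5}$.

The lemma follows from (5.4), with $\delta_1$ small in terms of $\varepsilon$, and a further grid in $(\lambda,e)$. ∎

### 5.3. Proof of Theorem 2.1

Fix $\varepsilon>0$ and take $\delta$ from Lemma 5.1. Constants $C$ below do not depend on $\varepsilon$. Project $\lambda$ onto $[\mu_n-\delta,\mu_n+\delta]$. By Lemma 2.2 this changes $\lambda$ with probability $o(1)$. Let $\chi$ be an increasing Lipschitz function of $\kappa(\tilde R)$, equal to 0 below $2\kappa_0$ and to 1 above $4\kappa_0$.

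*Step 1: smoothing.* Put $\vartheta(y)=c\int_y^\infty\prod_{l=1}^6(t^2+l^2)^{-1}dt$, normalized by $\vartheta(-\infty)=1$. With $\eta=p^{-4/5}$ and $e=\pm e_n$, define
$$\mathcal X(Y)=\operatorname{tr}\vartheta\big((H_Y(\lambda)-e)/\eta\big)-n_2.$$
Since $p(\eta/e_n)^{11}\to0$, we have
$$\mathcal N_Y(\lambda,e-e_n)-o(1)\le\mathcal X(Y)\le\mathcal N_Y(\lambda,e+e_n)+o(1).$$
Let $f$ be smooth and decreasing, equal to 1 below $k-2/3$ and to 0 above $k-1/3$. It suffices to prove
$$\limsup\big|\mathrm E\,\chi\{f(\mathcal X(X'))-f(\mathcal X(X))\}\big|\le C\varepsilon.\tag{5.5}$$
By partial fractions, there are real constants $c_l$ such that
$$d\mathcal X=\sum_{l=1}^6c_l\operatorname{Im}\operatorname{tr}\{G(e+\mathrm il\eta)\,dH\}.\tag{5.6}$$

*Step 2: derivative bounds.* We replace the entries of $X$ by those of $X'$ one at a time. Let $Y$ be any intermediate matrix. For a large fixed $K'>K$, condition on all the variables $x_{ij}1_{\{|x_{ij}|>K'\}}$. The matrices $Y$ and $\tilde R$ have the same conditional mean $T$, and $\|\tilde R-T\|\le C\sqrt\omega$ w.o.p. by (F1).

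The conditional centred moments of $\sqrt p\,Y_{ij}$ are bounded. The conditional variances are close to 1 except where $|x_{ij}|>K'$. By Bernstein's inequality, the conditions on $\nu(T)$ and $s_{ij}$ in Lemma 5.1 hold w.o.p. when $K'$ is large.

Hence, w.o.p. on the event $\mathcal G=\{\kappa(\tilde R)\ge3\kappa_0/2\}$, all entries of the resolvents in (5.6) are within $\varepsilon$ of those of a bounded real matrix. They are therefore $O(1)$, with imaginary parts $O(\varepsilon)$. By the resolvent expansion, this persists when one entry of $Y$ moves by at most $2\varepsilon_0$. Here $\varepsilon_0$ is a small constant independent of $\varepsilon$.

Write that entry as $y/\sqrt p$. From (5.6) and the identity $GG^*=\operatorname{Im}G/\operatorname{Im}z$, we obtain $|\partial_\lambda\mathcal X|\le C\varepsilon p$ and $\max|\partial_\lambda G_{ij}|\le C/\eta$. Consequently
$$|\partial_y^qf(\mathcal X)|\le C\varepsilon p^{-q/2}\quad(1\le q\le4),\qquad|\partial_\lambda\partial_y^2f(\mathcal X)|\le C\varepsilon.\tag{5.7}$$
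All these derivatives also have deterministic polynomial bounds. We may thus neglect events of probability $O(p^{-D})$, including $|x'-x|>p^{1/4}$.

*Step 3: the influence of one entry on $\chi$ and $\lambda$.* At a site $(i,j)$, write $\chi_x,\lambda_x$ for these variables as functions of $x=x_{ij}$. They equal $\chi_0,\lambda_0$ when $|x|\le K$. We claim that
$$\sum_{i,j}\mathrm E|\chi_x-\chi_0|\le Cp,\qquad\sum_{i,j}\mathrm E\,|\lambda_x-\lambda_0|\,1_{\mathcal G}1_{\{|x|\le\varepsilon_0\sqrt p\}}\le C.\tag{5.8}$$

Use a minimizer in $\kappa(\tilde R)$ as a test vector. Changing entry $(i,j)$ by $t_{ij}$ then increases $\kappa$ by at most $C(|t_{ij}||y_i||v_j|+t_{ij}^2)$, where $|\mathbf y|,|\mathbf v|\le1$ and these vectors depend only on $\tilde R$. When $x_{ij}$ is resampled, exchangeability shows that the mean absolute change of $\chi$ is twice its mean increase. Since $\sum\mathrm Et_{ij}^2\le Cp$, Cauchy–Schwarz bounds the sum of these changes by $Cp$. The resampled value lies in $[-K,K]$ with probability at least $1/2$. This gives the first bound.

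For the second bound, both versions of $\tilde R$ are admissible w.o.p. Let $M=M_{\tilde R}$, and let $\Pi_1,\Pi_2$ be the block projections. The resolvent identity and the Lipschitz dependence of the fold give
$$|\lambda_x-\lambda_0|\le\frac Cp(|t_{ij}|J_{ij}+t_{ij}^2),\qquad J_{ij}=\max_{q=1,2}\,\sup_{\frac34\mathbb D}|(M\Pi_qM)_{ij}|.$$
Cauchy's formula on $\mathbb D$ yields $\sum J_{ij}^2\le Cp$. Cauchy–Schwarz completes the proof of (5.8).

*Step 4: one replacement.* Let $F_x(y)=\chi_xf(\mathcal X)$, evaluated with parameter $\lambda_x$ and with entry $(i,j)$ equal to $y/\sqrt p$. We estimate $\mathrm E\{F_x(x')-F_x(x)\}$. If $\chi_x\neq0$, or if $\chi_0\ne0$ and $|x|\le\varepsilon_0\sqrt p$, then $\mathcal G$ holds and (5.7) is available.

For $|x|>K$, the increment $x'-x$ is a centred Gaussian, so only second derivatives contribute. The event $|x|>\varepsilon_0\sqrt p$ has probability $o(1/p)$. It therefore contributes $o(p^{-2})$.

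On $K<|x|\le\varepsilon_0\sqrt p$, replace $F_x$ by $F_0$. By (5.7) this costs at most
$$C\varepsilon\big(p^{-1}|\chi_x-\chi_0|+|\lambda_x-\lambda_0|1_{\mathcal G}\big).$$
By (5.8), the total cost over all sites is $O(\varepsilon)$.

It remains to treat $F_0(x')-F_0(x)$ on $|x|\le\varepsilon_0\sqrt p$. The function $F_0$ is independent of $(x,\zeta,g)$. Let $Q$ be its cubic Taylor polynomial at 0. By (2.2), $Q$ contributes
$$-\tfrac{1-\omega}2\,\mathrm E\big[\{F_0''(0)+xF_0'''(0)\}1_{\{|x|>\varepsilon_0\sqrt p\}}\big]=o(p^{-2}),$$
where we used $\mathrm Ex^2<\infty$. The remainder $F_0-Q$ contributes $O(\varepsilon p^{-2})$ when $|x|\le K$. When $|x|>K$, only $(F_0-Q)''(y)=O(\varepsilon p^{-2}y^2)$ enters, and it contributes at most $C\varepsilon p^{-2}\mathrm E(1+x^2)$.

Summing over the $np$ sites proves (5.5). ∎

### 5.4. Proof of Proposition 3.1

A *Gaussian model* is a triple $(H_0,U,V)$ of bounded symmetric matrices on a space with two blocks. The matrices $U,V\succeq0$ are supported on the first and second block, respectively. The model represents $H=H_0+\mathcal W$, where $\mathcal W$ has zero diagonal blocks and upper right block $U^{1/2}WV^{1/2}$. Put $\mathcal S[Z]=\tau(VZ)U+\tau(UZ)V$.

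Call a sequence of models *critical with offset $s$* if there are a bounded symmetric $M$ and a matrix $D=d_1U+d_2V$, with $d_1,d_2\asymp1$, such that
$$\begin{gathered}\mathcal E:=H_0-\mathcal S[M]-M^{-1}=O(p^{-2/3})\ \text{in norm},\\ \tau(VMDM)=d_1+O(p^{-2/5}),\qquad\tau(UMDM)=d_2+O(p^{-2/5}),\\ \gamma:=\tau((MD)^3)\ge c,\qquad p^{2/3}\gamma^{-1/3}\tau(\mathcal EMDM)\to s.\end{gathered}\tag{5.9}$$
The *excess* is $n_-(H)-n_-(M)$, where $n_-$ counts negative eigenvalues. We use three operations that preserve criticality, offset and excess.

The first is a block diagonal congruence, provided that the bounds are preserved.

The second is *elimination* of a subspace of one block on which $U,V$ vanish and the compression of $M^{-1}$ has a bounded inverse. Replace $H_0$ by its Schur complement and $M$ by its compression $\check M$ to the retained space. The retained columns of $M$ have the form $Z\check M$ with $Z$ bounded. Differentiating the Schur complement shows that the new error is $Z^\top\mathcal EZ+O(p^{-4/3})$. This preserves (5.9). The excess is preserved because inertia is additive under Schur complements.

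The third operation is conditioning on part of the noise.

**Lemma 5.2.** *Let $(H_0,U,V)$ be critical. Let $0\preceq U'\preceq U$ and $0\preceq V'\preceq V$ commute with $U$ and $V$, and suppose that $\tau(U'M),\tau(V'M)\ge c$. Write $\mathcal W=\mathcal W'+\mathcal W''$ with independent Gaussian terms, where $\mathcal W'$ corresponds to $(U',V')$. Then w.o.p. $(H_0+\mathcal W'',U',V')$ is critical, with the same offset and the same value of $n_-(M)$.*

*Proof.* In a common eigenbasis, $\mathcal W''$ has independent entries. Let $\mathcal S'$ correspond to $(U',V')$, and put $\mathcal S''=\mathcal S-\mathcal S'$. The maps $\mathcal LZ=\mathcal S[MZM]$ and $\mathcal L''Z=\mathcal S''[MZM]$ preserve positivity, as does their difference.

Put $D'=\mathcal S'[MDM]$. By Cauchy–Schwarz, $\tau(U'MU'M)\ge c$ and $\tau(V'MV'M)\ge c$. So the coefficients of $D'$ are of order one, and $\mathcal LD'\succeq cD$. It follows that
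$$(\mathcal L'')^2D\preceq\mathcal L(\mathcal LD-D')\preceq(1-c)D.$$
Also $\mathcal L''I\preceq CD$. A positive map has norm comparable to that of its value at $I$, so $\|(\mathcal L'')^k\|\le C(1-c)^k$.

By the implicit function theorem, the equation
$$Z=z+yD'+\mathcal S''[(M^{-1}-Z)^{-1}-M]\tag{5.10}$$
has a small analytic solution for $|z|,|y|\le c$, which is real for real $z,y$. Put $H''=M^{-1}+\mathcal S''[M]+\mathcal W''$. The covariance operator of $\mathcal W''$ differs from $\mathcal S''$ by $O(1/p)$. Up to this perturbation, (5.10) is the Dyson equation of $H''-yD'$, with solution $(M^{-1}-Z)^{-1}$. Taking imaginary parts and summing a Neumann series of positive maps shows that this solution has positive imaginary part for real $y$ and $\operatorname{Im}z>0$.

Thus (F4) applies. Let $\mathsf M(y)=(M^{-1}-Z)^{-1}$ at $z=0$. Then $H''-yD'$ has a bounded inverse w.o.p., and
$$\tau\big(B(H''-yD')^{-1}\big)=\tau(B\,\mathsf M(y))+O(p^{-9/10}\|B\|).\tag{5.11}$$
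The same argument shows that $M^{-1}+t\mathcal S''[M]+\sqrt t\,\mathcal W''$ is uniformly invertible on a fine grid of $t\in[0,1]$. Hence $\hat M=(H'')^{-1}$ has the inertia of $M$.

Differentiating (5.10) at $y=0$ gives $(1-\mathcal L'')\dot Z=D'$. By (5.9), $\dot Z=D+O(p^{-2/5})$. A second differentiation gives
$$\ddot{\mathsf M}=2M\dot ZM\dot ZM+M\mathcal S''[\ddot{\mathsf M}]M.$$
Multiplying by $\dot Z$ and taking the trace, we find $\tau(D'\ddot{\mathsf M})=2\tau((M\dot Z)^3)$. Finite differences of step $p^{-2/5}$ in (5.11) now yield
$$\tau(B\hat MD'\hat M)=\tau(BMDM)+O(p^{-2/5}\|B\|),\qquad\tau((\hat MD')^3)=\gamma+o(1).$$
The new error is $\mathcal E+\mathcal S'[M-\hat M]=\mathcal E+O(p^{-9/10})$. Taking $B=U'$, $V'$ and $\mathcal E$ verifies (5.9) for $(\hat M,D')$. ∎

We now prove the proposition. Start from $H_0=H_T(\lambda)-e$, $U=P$ and $V=(1-\omega)I$. Let $M$ be $M_T$ at its fold, and let $D=[d]$ with $d$ the null vector near $d_0$. Then $\mathcal E=(L(T)^{-1}-\lambda^{-1})P_2-e$, and (2.3)–(2.4) give (5.9) with offset $s$.

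The congruence by $\operatorname{diag}(I,\Gamma)$ makes $H_0$ bounded, and $M$ stays bounded by (5.1). By Section 5.1, $n_-(M)=n_2$, so the excess is $\mathcal N_Y(\lambda,e)$. Block inversion also shows that $M_{22}\succeq cI$ and $P_1M_{11}P_1\succeq P_1$. Put $q=\lfloor\min(n_1,p)/2\rfloor$. We reduce the model in three steps.

1. Since $\nu(T)$ is small, at least $q$ eigenvalues of $V=(1-\omega)\Gamma^2$ exceed $1/4$. Apply Lemma 5.2 with $U'=P_1$ and with $V'$ the restriction of $V$ to $q$ such eigenvectors. Eliminate $\operatorname{ran}P_2$, where $M^{-1}=-\lambda^{-1}I+o(1)$. This removes all $n_2$ negative directions, so $cI\preceq M\preceq CI$ from now on. Eliminate the kernel of $V'$ in the second block.

2. By a congruence, make $(H_0)_{11}=I$ and $V=I$. Then $U\succeq tI$ for a constant $t>0$. Apply Lemma 5.2 with $U'=tI$ and $V'=I$.

3. The upper right block of $H_0$ has rank at most $q\le n_1/2$. Let $\Pi$ project onto $q$ directions orthogonal to its range. Apply Lemma 5.2 with $U'=t\Pi$ and $V'=I$. Then eliminate the rest of the first block.

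After rescaling the second block, we have reached
$$H=\begin{pmatrix}I&W\\W^\top&B\end{pmatrix},$$
with $W$ of order $q$. Its excess is the number of eigenvalues of $WB^{-1}W^\top$ above 1. All estimates hold with deterministic rates on events of probability tending to one. We may therefore treat $B$ as deterministic.

Put $(u,v)=\mathbf t(M)$ and $M^\circ=\operatorname{diag}((1-u)^{-1}I,(B-v)^{-1})$. Then $c\le v\le\lambda_{\min}(B)-c$, and
$$M=M^\circ+M\mathcal EM+O(p^{-4/3}).$$
Normalize $d_2=1$. The two block traces of this identity, together with (5.9), give $d_1=q/(pv^2)+O(p^{-2/5})$ and
$$\Phi(v)=1-\tau(\mathcal EMDM)+o(p^{-2/3}),\qquad\Phi'(v)=O(p^{-2/5}),\qquad\tfrac12\Phi''(v)=\gamma+o(1).$$
Hence $y_*=v+O(p^{-2/5})$ and $p^{2/3}\gamma^{-1/3}(1-\Phi(y_*))\to s$. Now (F5) completes the proof. ∎

### 5.5. Proofs of Lemma 2.2 and Theorem 3.2

Let $\mathcal O=\{\theta\in\mathbb D:\operatorname{Im}u>|\operatorname{Im}\lambda^{-1}|,\ \operatorname{Im}v>0\}$. On compact subsets of $\mathcal O$, $\|M_Y\|\le C$ for every $Y$. There we define $\varphi_Y=\tau\log(H_Y(\lambda)-[w])$, so that $m_Y=-(\partial_v,\partial_u)\varphi_Y$. Estimates on $\varphi_Y$ pass to $m_Y$ by Cauchy's formula.

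*Continuation to real points.* Suppose that a random analytic function $\Theta$ satisfies $\mathrm E|\Theta|\le C\delta_n$ locally uniformly on $\mathcal O$, where $\delta_n\to0$. Suppose also that, with probability tending to one, it extends analytically to $\mathbb D$ with $|\Theta|\le C$. Then $\Theta$ and its first two derivatives are $O_P(\delta_n^{1-\varepsilon})$ on the real points of $\frac12\mathbb D$, for every $\varepsilon>0$.

Indeed, by Cauchy's formula they are $O_P(\delta_n)$ on compact subsets of $\mathcal O$. For real $\theta$, apply the two-constants theorem along $z\mapsto\theta+(z,z,0)$ on $\{|z|<c,\ \operatorname{Im}z<\eta\}$. The harmonic measure at 0 of the upper side tends to 1 as $\eta\downarrow0$, which proves the claim.

*The Gaussian reference.* Define $\tilde w(\theta)$ by the contraction $\tilde w=w+\omega m_0(\tilde w,\lambda)$. Put $\bar M=M_0(\tilde w,\lambda)$ and $\bar m=\mathbf t(\bar M)$. For $Y=\sqrt\omega\,W$, the Gaussian Poincaré inequality gives $\operatorname{Var}m_Y=O(p^{-2})$ on $\mathcal O$. Gaussian integration by parts then gives $\mathrm EM_Y=M_0(w+\omega\mathrm Em_Y,\lambda)+O(1/p)$. Since $\|Y\|\le C\sqrt\omega$ w.o.p., the contraction applies, and $\mathrm EM_Y=\bar M+O(1/p)$.

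At variance $1-\omega$, the map $\bar m$ has its fold $\bar\theta$ where $(\tilde w,\lambda)=\theta_0$. Take the null vector $d=(1-\omega)d_0$, for which $\partial_w\tilde w\,d=d_0$. Differentiate $\bar m=m_0(w+\omega\bar m,\lambda)$ and pair with $d_0$. This shows that the two quantities in (2.5) are the same for $(\bar m,d)$ as for $(m_0,d_0)$. So this fold has centre $\mu_n$ and scale $\sigma_n$.

*One entry.* Let each entry of $Y$ be taken independently from $R$ with probability $\pi\in[0,1]$, and from $\sqrt\omega\,W$ otherwise. At a site $(i,j)$, let $M$ be the resolvent with that entry set to zero. Giving the entry the value $t$ changes $p\varphi$ by
$$\Lambda(t)=\log\{(1+tM_{ij})^2-t^2M_{ii}M_{jj}\},\qquad|\Lambda(t)|\le C\min(|t|,\ |tM_{ij}|+t^2).$$
The first bound holds because $\Lambda'(t)$ is twice a resolvent entry.

The removed entry is independent of $M$ and is $O(p^{-1/2})$ with probability at least $1/2$. Comparing $M$ with $M_Y$ on that event gives, for every index $k$,
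$$\sum_{i,j}\mathrm E\big(|M_{ij}|^2+|M_{ki}|^2+|M_{kj}|^2\big)\le Cp,\qquad\sum_{i,j}\mathrm E|M_{ki}M_{kj}|^2\le C.\tag{5.12}$$
Apply the Efron–Stein inequality to all entries, and then to the bounded variables $\zeta_{ij}$ given $X$. We get
$$\operatorname{Var}\varphi_R\le C\rho/p,\qquad\mathrm E|\varphi_R-\varphi_{\tilde R}|^2\le Cp^{-2}.\tag{5.13}$$

Let $\Lambda_3$ be $\Lambda$ minus its quadratic Taylor polynomial. Then
$$|\Lambda_3(t)|\le C|M_{ij}|\min(t^2,|t|^3)+C\min(t^2,t^4).\tag{5.14}$$
The first two moments of the two entry laws agree. Hence
$$\partial_\pi\mathrm E\varphi_Y=\frac1p\sum_{i,j}\mathrm E\{\Lambda_3(R_{ij})-\Lambda_3(\sqrt\omega\,W_{ij})\}=O(\rho+\bar\rho p^{-1/2})=o(1).\tag{5.15}$$
Continuation now gives $m_R-m_{\tilde R}=O_P(p^{-9/10})$ and $m_R-\bar m=o_P(1)$, with two derivatives, at real points. This proves Lemma 2.2.

*The first correction.* By the resolvent identity, the entry $t$ changes $M_{kk}$ by
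$$-2tM_{ki}M_{kj}+O\big(t^2(|M_{ki}|^2+|M_{kj}|^2)\big).$$
This change is also bounded by a constant. Its remainder after the quadratic Taylor polynomial is $O(\min(t^2,|t|^3)(|M_{ki}|^2+|M_{kj}|^2))$. Efron–Stein, interpolation in $\pi$ and (5.12) therefore give
$$|\mathrm EM_{kk}-\bar M_{kk}|+\mathrm E|M_{kk}-\bar M_{kk}|^2\le C\bar\rho.\tag{5.16}$$
Removing one entry is harmless here, because $\bar\rho\ge cp^{-1/2}$.

Put $y=-M_{ii}M_{jj}$ and $y_i=-\bar M_{ii}\bar M_{jj}$. At $\bar\theta$ we have $y_i=A_{ii}$. For $i\in\mathcal H$, it follows that $\operatorname{Re}y_i\ge c/2$ on $\mathbb D$ when $\mathbb D$ and $\omega$ are small. With $g_t(y)=\log(1+yt^2)-yt^2$,
$$\Lambda_3(t)=g_t(y_i)+g_t'(y_i)(y-y_i)+O\big(|y-y_i|^2\min(t^2,t^4)+|M_{ij}|\min(t^2,|t|^3)\big).$$
This is Taylor's formula when $|y-y_i|$ and $|M_{ij}|$ are small, and it follows from (5.14) otherwise.

Insert this expansion into (5.15), and use (5.12), (5.13) and (5.16). The Gaussian terms and the rows outside $\mathcal H$ contribute $O(\epsilon_n)$ by (5.14). We obtain $\mathrm E|\varphi_R-\mathrm E\varphi_{\sqrt\omega W}-\Psi|\le C\epsilon_n$, where
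$$\Psi(\theta)=\sum_{i\in\mathcal H}\mathrm E\big\{\log(1+y_ix_{i1}^2/p)-y_ix_{i1}^2/p\big\}=O(\rho)\quad\text{on }\mathbb D.$$
By continuation, $m_R=\bar m-(\partial_v,\partial_u)\Psi+O_P(\epsilon_n^{1-\varepsilon})$ in $C^1$ at real points. In particular the fold moves by $O_P(\rho+\epsilon_n^{1-\varepsilon})$.

Expand the first equation of (2.3) at $\bar\theta$ and pair it with $d$. The term linear in the displacement of $w$ vanishes, and $\rho^2\le\epsilon_n$. By (2.5),
$$\frac{b\beta(1-\beta)}{\mu_n}(L(R)-\mu_n)=-\partial_w\Psi(\bar\theta)\,d+O_P(\epsilon_n^{1-\varepsilon}).$$
At $\bar\theta$ we have $\partial_w\bar M\,d=M_0[d_0]M_0=\operatorname{diag}(A^2/u_0,u_0I)$. Therefore, by (2.1),
$$\partial_wy_i\,d=(A-A^2)_{ii}=p\,b\beta(1-\beta)\Big\{\frac{(P_2)_{ii}}{n_2}-\frac{(P_1)_{ii}}{n_1}\Big\}.$$
Thus $-\partial_w\Psi(\bar\theta)\,d=b\beta(1-\beta)\Delta_n$. Since $L_n$ has the law of $L(R)$, the expansion follows. A moment of order above $8/3$ gives $\bar\rho=O(p^{-1/3-c})$, which proves the last assertion. ∎

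### 5.6. Proof of Proposition 2.1

Reserve a set $J$ of $\lfloor\delta_2p\rfloor$ columns, and divide it into $k$ nearly equal parts. The constants $\delta_2$, $\ell$ and $K'$ are chosen at the end.

Call one of the given sets $\{i_1,\dots,i_k\}$ *hit* if, for each $m$, row $i_m$ has an entry $|X_{i_mj_m}|>\ell$ in the $m$th part of $J$. Since $(\mathrm T_{2+2/k})$ fails, this has probability at least $c(\ell,\delta_2)/p$ along a subsequence. The sets are disjoint, so some set is hit with probability bounded below.

Select the first set that is hit and the first suitable columns. Conditionally on this selection, the other entries of those $k$ columns have second moments at most $2/p$. With conditional probability at least $1/2$, their Hilbert–Schmidt norm is bounded by a constant. Combine the columns with coefficients $y_{i_m}/X_{i_mj_m}$. This shows that the vector $\mathbf y$ of the selected set is within $C/\ell$ of the span of the reserved columns.

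In the remaining $p'$ columns, replace each $x_{ij}$ with $|x_{ij}|>K'$ by $\mathrm E[x_{ij}\mid|x_{ij}|>K']$. Divide by $\sqrt{p'}$ and call the result $\hat X$. This matrix is independent of $\mathbf y$. Let $\mu',A',u_0'$ be the constants for dimension $p'$, and let $G$ be the resolvent of $H_{\hat X}(\mu')$.

By Lemma 5.1 with $T=0$, $G_{\mathbf{yy}}(\mathrm i\eta)$ is w.o.p. close to $-\mathbf y^\top A'\mathbf y/u_0'\ge c/2$. This holds for a small fixed $\eta$, uniformly for small $\delta_2$ and large $K'$.

Put $(\mathbf f,\mathbf g)=G(\mathrm i\eta)(\mathbf y,0)$ and $E=P_1-P_2/\mu'$. The resolvent equations read
$$\boldsymbol\xi:=P(\mathbf y-\hat X\mathbf g)=(E-\mathrm i\eta)\mathbf f,\qquad\hat X^\top\mathbf f=\mathrm i\eta\,\mathbf g.$$
They give $\operatorname{Re}G_{\mathbf{yy}}=\mathbf f^*E\mathbf f$ and $|\mathbf f|^2+|\mathbf g|^2=\operatorname{Im}G_{\mathbf{yy}}/\eta\le C/\eta$. Consequently
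$$|P_1\boldsymbol\xi|^2-\mu'|P_2\boldsymbol\xi|^2=\operatorname{Re}G_{\mathbf{yy}}+O(\eta)\ge c/4,\qquad|\boldsymbol\xi|^2\le C/\eta.\tag{5.17}$$

Given $\hat X$ and the positions of the replaced entries, the discarded parts are independent and centred. Their product with $\mathbf g$ has conditional mean square at most $C\eta^{-1}\max\mathrm Ex^21_{\{|x|>K'\}}$ w.o.p. For large $K'$ and $\ell$, the vector $\boldsymbol\xi$ is therefore as close as we wish to the complex column span of $PX$, with probability bounded below along the subsequence.

The variational formula for $l_1$ and (5.17) give $l_1\ge\mu'+c_1\eta$ on this event. The constants $c_1$ and $\eta$ do not depend on $\delta_2$. Choose $\delta_2$ so that $|\mu'-\mu_n|\le c_1\eta/2$. ∎
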